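# Resolvent sketching for linear mixed models: nearly optimal association tests in nearly linear time

Claude

*Autonomous unpublished manuscript*

Linear mixed models (LMMs) protect association studies against population structure and relatedness. However, a standard exact analysis of $n$ individuals and $m\ge n$ markers takes on the order of $mn^2$ operations. For LMMs with one genetic variance component and heritability bounded away from one, we construct a sample sketch with polylogarithmically many rows, in expected time nearly linear in the size of the genotype matrix. For every standardized genotype matrix and every phenotype, it approximates the exact association statistics with high probability. Under the Gaussian LMM with unknown variance components, it gives a test with finite-sample level $\alpha$, provided $n\ge C\log(n/\alpha)$. Against normally distributed effects with variance up to $n$ times the residual variance, this test nearly matches the power of every invariant test whose level is smaller by a polylogarithmic factor, whatever that test costs. We also determine the minimax information retained by data-oblivious sample sketches. Finally, we show that tests using only matrix–vector products need $\Omega(n^{1/3})$ of them to keep the power of the exact test on all real genotype matrices.

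[Precise statements and complete proofs are in the Supplemental Material, which follows the references.]

Linear mixed models are a standard tool in genome-wide association studies (GWAS). They describe the covariance of a trait through a genetic relationship matrix (GRM) and test each marker against that background.

Their drawback is cost. Exact methods build and factor the GRM (Kang et al. 2010; Lippert et al. 2011; Zhou and Stephens 2012). Faster methods use conjugate gradients with a common calibration factor for all markers (Loh et al. 2015), a sparse GRM (Jiang et al. 2019), blockwise regression (Mbatchou et al. 2021), or stochastic traces and low-rank approximations (Leonard et al. 2026). The evidence that they preserve power is mainly empirical. Tan et al. (2018) prove error bounds for a sketched estimator, but its running time is cubic in $n$ at full rank. Validity is a separate problem, since the usual $\chi^2$ calibration treats estimated variance components as known. Recent finite-sample theory concentrates on inference for the variance parameters (Ekvall and Bottai 2025).

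Burch et al. (2024) called for theoretical foundations for fast LMMs and proposed MaSk-LMM, which applies Gaussian sketches to both markers and samples. Their guarantee concerns the marker sketch and requires a dimension that grows with $n$. They left the sample sketch as an open problem. The question has practical weight: with a 10% sample sketch they found 812 significant hypertension markers, whereas Regenie found 23,501.

Here we ask whether sketching can deliver nearly the full power of an LMM at nearly the cost of reading the genotypes. We show that it can, for one genetic component and bounded heritability, using a method that we call Resolvent-Sketching LMM (ReSk-LMM).

## Results

Our results are theoretical. They concern an LMM with one genetic variance component, heritability at most a fixed constant below one, and standardized markers. We assume nothing about linkage disequilibrium, relatedness or population structure. Running times count expected real-arithmetic operations, with a fixed number of covariates and random access to the genotypes.

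### Theoretical guarantees

ReSk-LMM builds one sample sketch with polylogarithmically many rows. Its running time is $mn$ times a polylogarithmic factor. When $m\ge n$, the factor $mn$ improves to $m$ plus the number of nonzero genotypes.

**The sketch reproduces the exact analysis (Theorem 1).** Fix any phenotype, including a binary one. With high probability, the sketched score statistics are within $\varepsilon(1+\chi^2)$ of the exact statistics $\chi^2$, at every admissible heritability. If the phenotype follows the Gaussian null model and $n$ is large enough, the estimated heritability is also within $\varepsilon$ of maximizing the exact restricted (REML) log-likelihood globally. The cost is proportional to $\varepsilon^{-2}$, up to logarithms.

**The sketch gives a valid and nearly most powerful test (Theorem 2).** This is our main result. Assume the Gaussian model, let $L=\log(n/\alpha)$, and suppose $n\ge CL$. For every genotype matrix and every marker, the test has level $\alpha$ for all values of the unknown variance components.

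Now take any competing test of level $\alpha/L^8$ that is invariant to covariate effects and to the units of the trait. It may use unlimited computation and be tailored to the true alternative. Let the effect size be centered normal, with any variance up to $n$ times the residual variance. Then the probability that the competitor finds the association and ReSk-LMM misses it is at most $1/L$.

The factor $L^8$ changes $\log(1/\alpha)$ by a relative amount that tends to zero when $\alpha\le n^{-c}$, as it is for genome-wide thresholds. We know of no earlier LMM association test with such a guarantee for all genotype matrices, at any computational cost.

### Limits of oblivious sample sketching

Theorem 3 answers the question of Burch et al. for association testing with known variance components and no covariates. Let $\eta$ be the ratio of the sketch dimension to $n$, and let $h^2$ be the heritability. For every marker, a Gaussian sample sketch retains in expectation at least the fraction

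$$\frac{(1-h^2)\,\eta}{1-h^2\eta}$$

of the noncentrality. When $m\ge n$, no sketch chosen independently of the data has a better worst case, up to $O(n^{-1/2})$. The Gaussian sketch is thus asymptotically minimax, but its loss is large. With $\eta=0.1$ and $h^2=0.5$, it retains 10% when the GRM is the identity and about 5.3% in the worst case. Related efficiency calculations for ordinary least squares are due to Dobriban and Liu (2019).

### Limits of adaptive sketching

MaSk-LMM, randomized singular value decompositions and conjugate gradients all access the genotypes through matrix–vector products. Theorem 4 shows that a valid test making $q$ adaptive products needs noncentrality $\Omega(n/(q+1)^3)$ to guarantee power $3/4$ on all real genotype matrices with $m\ge n$. This holds even when the variance components are known, in which case the exact test needs only constant noncentrality. Matching the exact test therefore takes $\Omega(n^{1/3})$ products, whereas ReSk-LMM costs as much as polylogarithmically many.

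Lower bounds for numerical linear algebra in this model were proved by Braverman et al. (2020) and Dereziński et al. (2026). We adapt the hidden Gaussian block method of the former. Our bound concerns statistical power, so it also covers tests that never solve a linear system.

## Discussion

A very small sample sketch can support an LMM analysis if it is built from the data. Ours applies the inverse covariance, at all heritabilities, to the observed trait and to a few simulated traits. Standardization bounds the trace of the GRM, and this makes those vectors cheap to compute.

The numerical ingredients have precedents:

- randomized coordinate descent (Leventhal and Lewis 2010), whose residual updates are familiar in genomic prediction (Legarra and Misztal 2008);
- stochastic approximation of Gaussian likelihood equations (Stein et al. 2013; Loh et al. 2015);
- random projection for estimating many quadratic forms (Spielman and Srivastava 2011);
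- subspace iteration and deflation (Halko et al. 2011; Meyer et al. 2021).

Our statistic treats the tested effect as a second variance component, as in set tests (Listgarten et al. 2013). Its analysis draws on invariant likelihoods (King 1980), total-variation bounds for suprema over a nuisance parameter (Davies 1987), and Hoeffding's (1965) comparison of tests at small levels. Our contribution is to prove that these ideas combine to give validity and near-optimal power, uniformly over genotype matrices, with polylogarithmic overhead.

There are limitations. We have not implemented the method, and our constants and logarithmic factors are too large to prescribe practical thresholds. Theorem 2 assumes the Gaussian model, with the tested marker as the only fixed marker effect, so it does not calibrate tests for binary traits. Its power comparison averages over effect sizes, although a narrow range suffices. We do not treat several genetic components. Leave-one-chromosome-out analysis needs one run per chromosome.

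## Methods

### Mixed-model association

We use the model

$$y=Xb+\beta x+Zu+e,\qquad u\sim\mathcal N(0,\sigma^2\lambda I_m/m),\qquad e\sim\mathcal N(0,\sigma^2I_n),\tag{1}$$

with $u$ and $e$ independent. The covariate matrix $X$ has $k\le n/2$ independent columns. The candidate marker $x$ need not be a column of $Z$. We test $\beta=0$, with $b$, $\sigma>0$ and $\lambda\in[0,\Lambda]$ unknown. Here $\Lambda\ge1$ is fixed, and the heritability is $h^2=\lambda/(1+\lambda)$.

Let $\Pi$ project onto the orthogonal complement of the covariates, which has dimension $\nu=n-k$. We call $Z$ *standardized* if every column satisfies $\|\Pi z_j\|^2\le n$. If $X$ contains an intercept, $Z$ can be stored uncentered, which preserves its sparsity.

From now on, $x$ and $y$ denote $\Pi x$ and $\Pi y$. Both are assumed nonzero, and we rescale so that $\|x\|^2=n$. On the range of $\Pi$, define

$$K=\Pi ZZ^\top\Pi/m,\qquad H_\lambda=I+\lambda K,\qquad P_\lambda=H_\lambda^{-1},$$

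$$Q(\lambda)=y^\top P_\lambda y,\quad U(\lambda)=x^\top P_\lambda y,\quad D(\lambda)=x^\top P_\lambda x,\quad M(\lambda)=\log\det H_\lambda .$$

The usual score statistic is $\chi^2(\lambda)=\nu U^2/(QD)$. For $\gamma\ge0$, let

$$f(\lambda,\gamma)=-\frac\nu2\log\Big(Q-\frac{\gamma U^2}{1+\gamma D}\Big)-\frac12\log(1+\gamma D)-\frac M2.\tag{2}$$

This is the restricted log-likelihood, maximized over $\sigma$, when $\beta\sim\mathcal N(0,\gamma\sigma^2)$. In particular, $f(\lambda,0)$ is the usual REML objective.

### ReSk-LMM

Algorithm 1 approximates $Q,U,D,M$ as functions of $\lambda$. Substituting these approximations defines $\tilde\chi^2$ and $\tilde f$. Throughout, $c$ and $C$ are positive constants that depend only on $\Lambda$ and may change between occurrences.

**Algorithm 1: ReSk-LMM**

1. **Input:** $Z,X,y$, candidate markers, accuracy $\varepsilon$, confidence parameter $L$ and threshold $\tau$. Set $r=\min(\nu,\lceil CL\rceil)$, $B=\lceil CL/\varepsilon^2\rceil$ and $\xi=e^{-CL}$.
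2. Draw a standard Gaussian $n\times r$ matrix $\Gamma$. Let $W$ be an orthonormal basis for the range of $K^{\lceil CL\rceil}\Gamma$, and put $F_\lambda=W(W^\top H_\lambda W)^{-1}W^\top$.
3. For $j=1,\dots,B$, independently draw $g_j\sim\mathcal N(0,\Pi)$ and $g_j'\sim\mathcal N(0,K)$. Put $y_j(\lambda)=g_j+\sqrt\lambda\,g_j'$.
4. For each $v\in\{y,g_1,g_1',\dots,g_B,g_B'\}$, compute a piecewise polynomial approximation $p_v(\lambda)$ to $P_\lambda v$ (Lemma 1).
5. Let the rows of the sample sketch $S$ be the columns of $W$ and the coefficient vectors of these polynomials.
6. Set
$$\tilde Q=y^\top p_y+2\xi\|y\|^2,\qquad \tilde M(\lambda)=\frac{\nu}{\sum_j\|g_j\|^2}\sum_j\int_0^\lambda (Kg_j)^\top p_{g_j}(t)\,dt .$$
7. For each candidate, compute $Sx$. From it obtain $\tilde U=x^\top p_y$ and
$$\tilde D=x^\top F_\lambda x+\frac{1+\varepsilon/4}{B}\sum_j\Big[x^\top\big(p_{g_j}+\sqrt\lambda\,p_{g_j'}-F_\lambda y_j(\lambda)\big)\Big]^2+2\xi\|x\|^2 .$$
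8. **Output:** a maximizer $\tilde\lambda$ of $\tilde f(\cdot,0)$ and the statistics $\tilde\chi^2(\tilde\lambda)$. Declare an association when
$$\tilde G:=\max_{\lambda\in[0,\Lambda],\,\gamma\in\mathcal G}\tilde f(\lambda,\gamma)-\max_{\lambda\in[0,\Lambda]}\tilde f(\lambda,0)\ \ge\ \tau,$$
where $\mathcal G=\{2^i/n:0\le i\le\lceil2\log_2n\rceil\}$.

Two details matter for Theorem 2. The upward bias in $\tilde Q$ and $\tilde D$ prevents sketching error from producing an artificially small residual. The deflation by $W$ preserves power for markers aligned with a few strong ancestry components.

# Supplemental Material

## Supplemental Section 1: Notation and tools

Throughout, $Z$ is standardized and $L\ge\log n$. The input size is $T=\operatorname{nnz}(Z)+m$ if $m\ge n$, and $T=mn$ otherwise. A quantity is *negligible* if it can be made at most $e^{-C'L}$, for any prescribed $C'$, by increasing the constants in the construction.

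In the analysis we use coordinates in an eigenbasis of $K$, with eigenvalues $\kappa_1\ge\dots\ge\kappa_\nu\ge0$. Standardization gives

$$\sum_i\kappa_i\le n\le2\nu,\qquad (1+\Lambda n)^{-1}I\preceq P_\lambda\preceq I.\tag{3}$$

Define

$$d(\lambda,\lambda')=\min_{t\in\mathbb R}\Big(\sum_i\Big(\log\frac{1+\lambda\kappa_i}{1+\lambda'\kappa_i}-t\Big)^2\Big)^{1/2},\qquad D_{\rm tail}(\lambda)=\sum_{i:\,\kappa_i\le2\kappa_r}\frac{x_i^2}{1+\lambda\kappa_i}.$$

The function $d$ is a pseudometric. For nearby arguments, $d/\sqrt2$ is their separation in Fisher standard errors when $\sigma$ is unknown.

Let $j_0=\lceil\log_2(\Lambda n)\rceil$. The *pieces* of $[0,\Lambda]$ are $[\Lambda2^{-j-1},\Lambda2^{-j}]$ for $0\le j<j_0$, together with $[0,\Lambda2^{-j_0}]$. There are $O(\log n)$ of them. On each piece, every $1+\lambda\kappa_i$ varies by a factor of at most two. At a shared endpoint, a piecewise defined function may take either value, and our bounds hold for both.

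We use two standard facts.

**(F1)** For independent standard normal $g_i$, real $a_i$ and $t>0$,
$$\Pr\Big(\Big|\sum_ia_i(g_i^2-1)\Big|>C(\|a\|_2\sqrt t+\|a\|_\infty t)\Big)\le2e^{-t}.$$
This is Bernstein's inequality (Vershynin 2018).

**(F2)** A standard Gaussian $a\times b$ matrix has norm above $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek 2001). If $a=b$, its least singular value is below $t/\sqrt a$ with probability at most $Ct$ (Edelman 1988).

## Supplemental Section 2: Cost and accuracy of the sketch

**Lemma 1.** *Let $v$ lie in the range of $\Pi$. In expected time $O(TL^3)$, one can compute a function $p_v$ with values in that range, polynomial of degree $O(L)$ on each piece, with the following property. Except with negligible probability, $\sup_\lambda\|p_v(\lambda)-P_\lambda v\|$ is a negligible multiple of $\|v\|$.*

*Proof.* First fix $\lambda$. Consider a quadratic $\Phi$ whose Hessian is at least $I$ and has diagonal entries at most $a_j$. Choose coordinate $j$ with probability proportional to $a_j$ and minimize along it. The expected decrease is at least

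$$\frac{\|\nabla\Phi\|^2}{2\sum_ja_j}\ge\frac{\Phi-\min\Phi}{\sum_ja_j}.$$

By Markov's inequality, $O(L\sum_ja_j)$ steps multiply the optimality gap by a negligible factor, except with negligible probability. Put $A=\sqrt{\lambda/m}\,\Pi Z$ and start from $w=0$.

If $m\ge n$, take $\Phi(w)=\frac12\|v-Aw\|^2+\frac12\|w\|^2$ and $a_j=1+\Lambda$. The residual at the minimizer is $P_\lambda v$, and $\|v-Aw-P_\lambda v\|^2\le2(\Phi(w)-\min\Phi)$. Orthonormalize $X$ and precompute $X^\top Z$. Maintain $v-\sqrt{\lambda/m}\,Zw$ and its product with $X^\top$. A step then costs $O(\operatorname{nnz}(z_j)+1)$, which has expectation $O(T/m)$.

If $m<n$, take $\Phi(w)=\frac12w^\top(I+AA^\top)w-v^\top w$ on $\mathbb R^n$. Its Hessian has trace at most $(1+\Lambda)n$, and $\|\Pi w-P_\lambda v\|^2\le2(\Phi(w)-\min\Phi)$. Maintaining $A^\top w$ costs $O(m)$ per step.

In both cases the initial gap is at most $\|v\|^2/2$, so one solve costs $O(TL)$.

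On a piece with right endpoint $\mu$, we have $H_\lambda=H_\mu[I-(1-\lambda/\mu)(I-P_\mu)]$. Hence

$$P_\lambda v=\sum_{j\ge0}(1-\lambda/\mu)^j(I-P_\mu)^jP_\mu v .$$

The $j$th term has norm at most $2^{-j}\|v\|$, because either $\lambda\ge\mu/2$ or $\mu\kappa_1\le1$. Keep $O(L)$ terms and compute their coefficients with $O(L)$ solves. Both $P_\mu$ and $I-P_\mu$ are contractions, so the accumulated error is negligible. There are $O(L)$ pieces. ∎

**Lemma 2.** *Fix $x$ and $y$, and let $e^{-O(L)}\le\varepsilon\le1$. With probability at least $1-e^{-L}$, for all $\lambda,\lambda'\in[0,\Lambda]$,*

$$\xi\|y\|^2\le\tilde Q-Q\le3\xi\|y\|^2,\qquad|\tilde U-U|\le\xi\|x\|\|y\|,\tag{4}$$

$$\xi\|x\|^2\le\tilde D-D\le\varepsilon D_{\rm tail}+3\xi\|x\|^2,\tag{5}$$

$$|(\tilde M-M)(\lambda)-(\tilde M-M)(\lambda')|\le\varepsilon(1+d(\lambda,\lambda')).\tag{6}$$

*Proof.* Fix $\xi$ first, and take every negligible quantity below to be much smaller than $\xi$. Each exceptional event below can be given probability at most $e^{-L}/10$.

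We may assume that all calls to Lemma 1 succeed and that all probes have norm at most $e^{O(L)}$. Replacing each $p_v$ by $P_\lambda v$ then changes $\tilde Q,\tilde U,\tilde D,\tilde M$ by negligible multiples of $\|y\|^2,\|x\|\|y\|,\|x\|^2,1$, respectively. This proves (4), and we make the replacement from now on.

Put $E_\lambda=P_\lambda-F_\lambda$. Since $F_\lambda H_\lambda F_\lambda=F_\lambda$, we have $E_\lambda H_\lambda E_\lambda=E_\lambda$. The variables $x^\top E_\lambda y_j(\lambda)$ are therefore independent $\mathcal N(0,x^\top E_\lambda x)$. By (F1), their mean square is within a factor $1\pm\varepsilon/8$ of the variance, except with probability $2e^{-c\varepsilon^2B}$.

Take a union bound over a grid of $e^{O(L)}$ values of $\sqrt\lambda$. The functions involved are $e^{O(L)}\|x\|^2$-Lipschitz in $\sqrt\lambda$. Thus, up to a negligible multiple of $\|x\|^2$,

$$0\le\tilde D-D-2\xi\|x\|^2\le(\varepsilon/2)\,x^\top E_\lambda x\qquad\text{for all }\lambda.$$

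To bound the right side, split $\Pi\Gamma$, written in the eigenbasis, into its first $r$ rows $\Gamma_1$ and the remaining rows $\Gamma_2$. By (F2), we may assume $\|\Gamma_2\|\|\Gamma_1^{-1}\|\le e^{O(L)}$. Let $J$ be the exponent in step 2. If $\kappa_i>2\kappa_r$, then $i<r$, and $\kappa_i^{-J}K^J\Gamma\Gamma_1^{-1}e_i$ lies in the range of $W$. This vector is within $2^{-J}\|\Gamma_2\|\|\Gamma_1^{-1}\|$ of the $i$th eigenvector, a negligible distance. Also,

$$x^\top E_\lambda x=\min_{w\in\operatorname{range}W}(P_\lambda x-w)^\top H_\lambda(P_\lambda x-w).$$

Choose $w$ to approximate the part of $P_\lambda x$ along these eigenvectors. This gives $x^\top E_\lambda x\le2D_{\rm tail}(\lambda)$, up to a negligible multiple of $\|x\|^2$, and (5) follows.

Finally, $\int_0^\lambda KP_t\,dt=\log H_\lambda$. Let $A$ be the traceless part of $\log H_\lambda-\log H_{\lambda'}$, so that $\|A\|_F=d(\lambda,\lambda')$. The difference in (6) equals

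$$\nu\sum_jg_j^\top Ag_j\Big/\sum_j\|g_j\|^2 .$$

By (F1), the denominator is at least $B\nu/2$, and $|\sum_jg_j^\top Ag_j|\le C(\sqrt{BL}+L)\|A\|_F$ simultaneously on a grid of $e^{O(L)}$ pairs. The choice of $B$ and Lipschitz continuity give (6). ∎

**Running time.** The sketch has $r+O(BL^2)$ rows and takes expected time $T\operatorname{poly}(L)/\varepsilon^2$ to build. Its rows lie in the range of $\Pi$, so it can be applied to unprojected candidates. A candidate with $N$ nonzero entries costs $N\operatorname{poly}(L)/\varepsilon^2$.

This includes the maximizations in step 8. On each piece, the derivative of $\tilde f(\cdot,\gamma)$ in $\sqrt\lambda$ is a rational function of degree $\operatorname{poly}(L)$. Sturm sequences and bisection locate its roots to negligible error in $\operatorname{poly}(L)$ operations. On the event of Lemma 2, $\tilde f$ is $e^{O(L)}$-Lipschitz on each piece, because $\tilde Q-\gamma\tilde U^2/(1+\gamma\tilde D)\ge Q/(1+\gamma D)$ by (8) below and Cauchy–Schwarz. The maxima are therefore found to negligible error, which we absorb into the constants.

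## Supplemental Section 3: The likelihood for an arbitrary GRM

For a parameter $\omega=(\beta,\sigma,\lambda)$, the coordinates of $y$ are independent normal variables with means $\beta x_i$ and variances $v_i=\sigma^2(1+\lambda\kappa_i)$. The log-likelihood is

$$\ell(\omega)=-\tfrac12\big[\nu\log\sigma^2+M(\lambda)+R(\beta,\lambda)/\sigma^2\big]+\text{const},\qquad R=Q-2\beta U+\beta^2D .$$

With a suitable choice of the constant,

$$f(\lambda,\gamma)=\max_{\beta,\sigma}\Big[\ell(\beta,\sigma,\lambda)-\frac{\beta^2}{2\gamma\sigma^2}\Big]-\frac12\log(1+\gamma D).\tag{7}$$

When $\gamma=0$, we impose $\beta=0$ and omit the penalty. The maximizer is $\beta=\gamma U/(1+\gamma D)$, with $\nu\sigma^2=R(\beta,\lambda)+\beta^2/\gamma$.

Define $\tilde R$ and $\tilde\ell$ by substitution. Inequalities (4) and (5) imply, for every $\beta$ and $\lambda$,

$$0\le\tilde R-R\le\varepsilon\beta^2D_{\rm tail}+4\xi(\|y\|^2+n\beta^2).\tag{8}$$

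On this event, (7) also holds with tildes.

**Lemma 3.** *Let $n\ge CL$, and let $y$ have parameter $\omega_*=(\beta_*,1,\lambda_*)$ with $|\beta_*|\le e^{2L}$ and variances $v^*_i$. There is a box $\Omega=\{|\beta|\le e^{CL},\ |\log\sigma|\le CL,\ 0\le\lambda\le\Lambda\}$ such that the following hold with probability at least $1-e^{-L}$.*

*(a) All maximizers in (7) lie in $\Omega$. Moreover, $\|y\|\le e^{4L}$, $\min_\beta R(\beta,\lambda_*)\ge\nu/2$, and at $\lambda_*$ we have $|U|/D\le|\beta_*|+C\sqrt{L/D}$.*

*(b) For all $\lambda$ and $\gamma$, $f(\lambda,\gamma)\le\ell(\omega_*)+CL-c\,d(\lambda,\lambda_*)$.*

*(c) For every $\omega_0=(0,\sigma_0,\lambda_0)\in\Omega$, with variances $v_i^0$, let $\omega'$ be the parameter with effect $\beta_*$ and variances $(v_i^0+v_i^*)/2$. Then*

$$\ell(\omega')-\ell(\omega_0)\ge c\Psi-CL,\qquad\Psi=\sum_i\Big[\frac{\beta_*^2x_i^2}{v_i^0+v_i^*}+\min\Big(1,\log^2\frac{v_i^0}{v_i^*}\Big)\Big].$$

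The parameter $\omega'$ belongs to the model. It has $\sigma'^2=(1+\sigma_0^2)/2$ and $\lambda'=(\lambda_*+\sigma_0^2\lambda_0)/(1+\sigma_0^2)$.

*Proof.* (a) At $\lambda_*$, we have $\min_\beta R\sim\chi^2_{\nu-1}$ and $U/D\sim\mathcal N(\beta_*,1/D)$. Standard tail bounds give the three inequalities. By (3), every maximizer then satisfies

$$|\beta|\le|U|/D\le\sqrt{1+\Lambda}\,\|y\|,\qquad\frac1{2(1+\Lambda n)}\le\sigma^2\le\frac{\|y\|^2}\nu .$$

(b) For fixed $\omega$, put $s_i=\log(v_i/v_i^*)$. Gaussian integration gives

$$\mathbb E\,e^{(\ell(\omega)-\ell(\omega_*))/2}\le\prod_i\cosh(s_i/2)^{-1/2}\le\exp\Big(-c\sum_i\min(s_i^2,|s_i|)\Big).$$

The last sum is at least $\|s\|_2-1\ge d(\lambda,\lambda_*)-1$. Apply Markov's inequality and a union bound over a grid of $e^{O(L)}$ points in $\Omega$. When $\|y\|\le e^{4L}$, both $\ell$ and $d$ are $e^{O(L)}$-Lipschitz on $\Omega$. Hence

$$\ell(\omega)\le\ell(\omega_*)+CL-c\,d(\lambda,\lambda_*)\qquad\text{throughout }\Omega.$$

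Now use (a) and (7).

(c) Consider one coordinate. Put $w=v_i^*/v_i^0$, $a=(1+w)/2$ and $\mu=\beta_*x_i/\sqrt{v_i^0}$. Its factor in $\mathbb E\,e^{(\ell(\omega_0)-\ell(\omega'))/4}$ is, with $g$ standard normal,

$$a^{1/8}\,\mathbb E\exp\Big(\frac{wg^2}{8a}-\frac{(\mu+\sqrt w\,g)^2}8\Big)=\psi(a)^{-1/2}\exp\Big(-\frac{\mu^2}{8+2w\theta}\Big),$$

where

$$\theta=\Big(1-\frac w{4a}\Big)^{-1}\le2,\qquad\psi(a)=\tfrac12a^{3/4}+\tfrac14a^{-1/4}+\tfrac14a^{-5/4}.$$

The function $t\mapsto\log\psi(e^t)$ has a positive second derivative, and it vanishes together with its first derivative at $0$. Thus

$$\log\psi(a)\ge c\min(1,\log^2a)\ge c\min(1,\log^2w).$$

Also $8+2w\theta\le8(1+w)$. Multiplying over coordinates gives $\mathbb E\,e^{(\ell(\omega_0)-\ell(\omega'))/4}\le e^{-c\Psi}$. The grid argument used in (b) completes the proof. ∎

Let $q_{\lambda,\gamma}$ be the density of $y/\|y\|$ when $y\sim\mathcal N(0,\Sigma)$ and $\Sigma=H_\lambda+\gamma xx^\top$, relative to the uniform probability measure on the sphere. Its value at a unit vector $z$ is $(\det\Sigma)^{-1/2}(z^\top\Sigma^{-1}z)^{-\nu/2}$. The Sherman–Morrison formula therefore gives

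$$f(\lambda,\gamma)=\log q_{\lambda,\gamma}(y/\|y\|)-\nu\log\|y\|.\tag{9}$$

The next lemma bounds the cost of maximizing over heritability, whatever the spectrum of $K$.

**Lemma 4.** *Let $\rho\ge1$, $\gamma\ge0$ and $\mathcal J=\{\lambda:d(\lambda,\lambda_*)\le\rho\}$. Let $\phi$ map the sphere to $[0,1]$, with $\int\phi\,q_{\lambda,\gamma}\le a\le1$ for all $\lambda\in\mathcal J$. Then*

$$\int\phi\,\sup_{\lambda\in\mathcal J}q_{\lambda,\gamma}\le C\rho L\,a\log(e/a).$$

*Proof.* Put $t_i(\lambda)=\kappa_i/(1+\lambda\kappa_i)$. Let $\bar t\le2$ be the mean of the $t_i$, and set

$$s(\lambda)^2=\sum_i(t_i-\bar t)^2=\frac1{2\nu}\sum_{i,j}(t_i-t_j)^2.$$

We have

$$t_i-t_j=\frac{\kappa_i-\kappa_j}{(1+\lambda\kappa_i)(1+\lambda\kappa_j)},\qquad d(\lambda',\lambda'')^2=\frac1{2\nu}\sum_{i,j}\Big(\int_{\lambda'}^{\lambda''}(t_i-t_j)\,d\lambda\Big)^2 .$$

Each difference has constant sign, so $\mathcal J$ is an interval. On a piece, each difference varies by a factor of at most four. Hence $\int_{\lambda'}^{\lambda''}s\le4d(\lambda',\lambda'')$ within a piece. Summing over the pieces gives $\int_{\mathcal J}s\le C\rho L$.

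Realize $q_{\lambda,\gamma}$ as the law of the direction of $\beta x+w$, where

$$\beta\sim\mathcal N(0,\gamma e^{-M(\lambda)/\nu}),\qquad w\sim\mathcal N(0,e^{-M(\lambda)/\nu}H_\lambda)$$

are independent. Since $M'/\nu=\bar t$, the score of $(\beta,w)$ with respect to $\lambda$ has the form

$$\mathcal S=\tfrac12\sum_i(t_i-\bar t)(g_i^2-1)-\tfrac12\bar t\,(g_0^2-1),$$

with independent standard normal $g_i$. The last term is absent if $\gamma=0$. The score of the direction is the conditional expectation of $\mathcal S$. For every $z>0$, it follows that

$$\int\phi\,|\partial_\lambda q_{\lambda,\gamma}|\le\mathbb E[\phi|\mathcal S|]\le az+\mathbb E(|\mathcal S|-z)_+ .$$

Take $z=C(s(\lambda)+1)\log(e/a)$. By (F1), the right side is at most $C(s(\lambda)+1)\,a\log(e/a)$. Finish by using

$$\sup_{\mathcal J}q_{\lambda,\gamma}\le q_{\lambda_*,\gamma}+\int_{\mathcal J}|\partial_\lambda q_{\lambda,\gamma}|\,d\lambda.\qquad∎$$

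## Supplemental Section 4: Guarantees for ReSk-LMM

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1/2)$ and $L=\log(n/(\varepsilon\delta))$. Run Algorithm 1 with accuracy $c\varepsilon/L$ on a standardized $Z$. The sketch has $\operatorname{poly}(L)/\varepsilon^2$ rows and is built in expected time $T\operatorname{poly}(L)/\varepsilon^2$. A candidate with $N$ nonzero entries costs $N\operatorname{poly}(L)/\varepsilon^2$.*

*(a) For every fixed $x$ and $y$, with probability at least $1-\delta$, for all $\lambda,\lambda'\in[0,\Lambda]$,*

$$|\tilde\chi^2(\lambda)-\chi^2(\lambda)|\le\varepsilon(1+\chi^2(\lambda)),$$

$$|(\tilde f-f)(\lambda,0)-(\tilde f-f)(\lambda',0)|\le\varepsilon(1+d(\lambda,\lambda')).$$

*(b) If $y$ follows (1) with $\beta=0$, and $n\ge CL$, then $f(\tilde\lambda,0)\ge\max_\lambda f(\lambda,0)-\varepsilon$ with probability at least $1-\delta$.*

Dividing $\delta$ by the number of candidates makes (a) simultaneous over all of them.

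*Proof.* The costs were established in Section 2. By (3), the terms involving $\xi$ in (4) and (5) are negligible relative to $Q$, $\sqrt{QD}$ and $D$. Since $D_{\rm tail}\le D$, Lemma 2 gives (a), even with $\varepsilon$ replaced by $\varepsilon'=2c\varepsilon/L$.

For (b), rescale so that $\sigma=1$. Since $\ell(\omega_*)\le f(\lambda_*,0)$, Lemma 3(b) gives

$$f(\lambda,0)-f(\lambda_*,0)\le CL-c\,d(\lambda,\lambda_*).$$

By (a) with $\varepsilon'$, the same bound holds for $\tilde f$ with different constants. So $\tilde\lambda$ and every exact maximizer lie within distance $CL$ of $\lambda_*$. Applying (a) to this pair bounds the loss by $C\varepsilon'L\le\varepsilon$. ∎

Call a possibly randomized test *invariant* if its rejection probability depends on the phenotype only through $\Pi y/\|\Pi y\|$. It may depend arbitrarily on $Z$, $X$ and $x$. The usual score, Wald and likelihood ratio tests are invariant.

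**Theorem 2.** *Let $\alpha\in(0,1/2)$, $L=\log(n/\alpha)$ and $n\ge CL$. Run Algorithm 1 with $\varepsilon=c/L^2$ and $\tau=\log(CL^3/\alpha)$. The expected time is $T\operatorname{poly}(L)$, plus $N\operatorname{poly}(L)$ for each candidate with $N$ nonzero entries. Under model (1), the following hold for every standardized $Z$ and every candidate $x$.*

*(a) If $\beta=0$, the test rejects with probability at most $\alpha$, for all $b$, $\sigma>0$ and $\lambda\in[0,\Lambda]$.*

*(b) Let $\phi$ be any invariant test with level $\alpha/L^8$ over the same null parameters. For all $b$, $\sigma>0$, $\lambda\in[0,\Lambda]$ and $\gamma\in[0,n]$, if $\beta\sim\mathcal N(0,\gamma\sigma^2)$ independently of $u$ and $e$, then*

$$\Pr(\phi\text{ rejects and ReSk-LMM does not})\le1/L.$$

*Proof.* Rescale so that $\sigma=1$, and write $\lambda_*$ for the true ratio. Adding a constant to $\tilde M$ does not change $\tilde G$, so assume $\tilde M(\lambda_*)=M(\lambda_*)$. We apply Lemma 2 conditionally on $y$.

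On the events of Lemmas 2 and 3, equations (5)–(8) give two bounds. For all $\lambda$ and $\gamma$,

$$\tilde f(\lambda,\gamma)\le f(\lambda,\gamma)+\varepsilon(1+d(\lambda,\lambda_*)).\tag{10}$$

For all $\omega\in\Omega$, once $\xi$ is small enough,

$$\tilde\ell(\omega)\ge\ell(\omega)-\varepsilon\big(2+d(\lambda,\lambda_*)+\beta^2D_{\rm tail}(\lambda)/\sigma^2\big).\tag{11}$$

**Level.** Let $\beta_*=0$, and suppose both events hold. By (7) and (11), $\tilde f(\lambda_*,0)\ge f(\lambda_*,0)-2\varepsilon$. If the test rejects, then by (10) there are $\lambda$ and $\gamma\in\mathcal G$ with

$$\tau\le f(\lambda,\gamma)-f(\lambda_*,0)+\varepsilon(3+d(\lambda,\lambda_*)).$$

By Lemma 3(b), the likelihood difference is at most $CL-c\,d(\lambda,\lambda_*)$. This forces $d(\lambda,\lambda_*)\le CL$, and so the difference is at least $\tau-1$.

Use (9), Markov's inequality, and Lemma 4 with $\phi=1$ and $\rho=CL$. The rejection probability is at most

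$$2e^{-L}+e^{1-\tau}\sum_{\gamma\in\mathcal G}\int\sup_{\lambda\in\mathcal J}q_{\lambda,\gamma}\le2\alpha/n+CL^3e^{-\tau}\le\alpha,$$

if the constant in $\tau$ is large enough.

**Power.** First let the true variance $\gamma_*$ belong to $\mathcal G$. Except with probability $e^{-L}$, the effect satisfies $\beta_*^2\le CL\gamma_*$. Condition on such a value, and suppose the events of Lemmas 2 and 3 hold. Suppose also that $\tilde G<\tau$. Note that $\tau\le2L$.

Put $\lambda_0=\tilde\lambda$, $\sigma_0^2=Q(\lambda_0)/\nu$ and $\omega_0=(0,\sigma_0,\lambda_0)\in\Omega$, so that $\ell(\omega_0)=f(\lambda_0,0)$. Take $\omega'$ and $\Psi$ from Lemma 3(c).

*Step 1: the fitted null is close to the truth.* Let $d_0=\|(\log(v_i^0/v_i^*))_i\|_2$. Every entry of this vector has absolute value at most $CL$, so $d_0\le CL\sqrt\Psi$. Both $d(\lambda_0,\lambda_*)$ and $d(\lambda',\lambda_*)$ are at most $d_0$, because the variances of $\omega'$ lie between those of $\omega_0$ and $\omega_*$.

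Evaluate the tilde version of (7) at $\omega'$. Since $\sigma'^2\ge1/2$ and $\beta_*^2\le CL\gamma_*$, the two subtracted terms are $O(L)$. Also $\beta_*^2D(\lambda')/\sigma'^2\le2\Psi$. Therefore (10), (11) and Lemma 3(c) give

$$\tau>\tilde f(\lambda',\gamma_*)-\tilde f(\lambda_0,0)\ge c\Psi-CL-C\varepsilon\big(1+L\sqrt\Psi+\Psi\big).$$

Hence

$$\Psi\le CL,\qquad d_0\le CL^{3/2}.\tag{12}$$

These constants do not depend on the deflation rank $r$.

*Step 2: little signal remains after deflation.* By (12), at most $CL$ indices have $v_i^0>2v_i^*$. Choose the constant in $r$ so that there are fewer than $r$ of them. Since $n\ge CL$, we also have $r\le\nu/2$.

We claim that $v_i^0\le Cv_i^*$ whenever $\kappa_i\le2\kappa_r$. The ratio $v_i^0/v_i^*$ is the value at $\kappa_i$ of

$$\varrho(\kappa)=\sigma_0^2\,\frac{1+\lambda_0\kappa}{1+\lambda_*\kappa}.$$

If $\lambda_0\ge\lambda_*$, then $\varrho$ is nondecreasing. Thus $\varrho(\kappa_r)\le2$, and $\varrho(2\kappa_r)\le2\varrho(\kappa_r)\le4$.

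If $\lambda_0<\lambda_*$, then $\varrho\le\sigma_0^2$. By (3), at least $\nu/2\ge r$ eigenvalues are at most $4$. One of them has $\varrho\le2$, so $\sigma_0^2\le2(1+4\Lambda)$.

This proves the claim. Together with (12), it gives

$$\beta_*^2D_{\rm tail}(\lambda_*)\le C\Psi\le CL.\tag{13}$$

*Step 3: the exact likelihood ratio is small.* Let $(\hat\beta,\hat\sigma)$ be the exact maximizer in (7) at $(\lambda_*,\gamma_*)$. By Lemma 3(a), $\hat\sigma^2\ge1/2$ and $|\hat\beta|\le|\beta_*|+C\sqrt{L/D(\lambda_*)}$. Thus (13) gives $\hat\beta^2D_{\rm tail}(\lambda_*)/\hat\sigma^2\le CL$.

From (11) and $\tilde D\le(1+2\varepsilon)D$, we obtain $\tilde f(\lambda_*,\gamma_*)\ge f(\lambda_*,\gamma_*)-C\varepsilon L$. Combining this with (10) and (12),

$$f(\lambda_*,\gamma_*)-f(\lambda_0,0)\le\tilde G+C\varepsilon L^{3/2}\le\tau+1 .$$

By (9), the direction of $y$ therefore lies in the set

$$\mathcal B=\Big\{q_{\lambda_*,\gamma_*}\le e^{\tau+1}\sup_{\lambda\in\mathcal J}q_{\lambda,0}\Big\},\qquad\mathcal J=\{\lambda:d(\lambda,\lambda_*)\le CL^{3/2}\}.$$

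This set depends on neither $\beta_*$ nor the sketch.

*Step 4: a valid competitor rarely rejects on $\mathcal B$.* Remove the conditioning on $\beta_*$, so that the direction has density $q_{\lambda_*,\gamma_*}$. Lemma 4 with $a=\alpha/L^8$ gives

$$\int_{\mathcal B}\phi\,q_{\lambda_*,\gamma_*}\le e^{\tau+1}\int\phi\sup_{\mathcal J}q_{\lambda,0}\le\frac{CL^3}{\alpha}\cdot L^{5/2}\cdot\frac\alpha{L^8}\cdot L=CL^{-3/2}.$$

The probability in (b) is thus at most $3e^{-L}+CL^{-3/2}$ when $\gamma_*\in\mathcal G$.

For general $\gamma\in[0,n]$, let $\gamma_*$ be the least grid point with $\gamma_*\ge\gamma$. Since $D\le n$, we have $1+\gamma_*D\le2(1+\gamma D)$. The Gaussian density of $y$ under $\gamma$ is then at most $\sqrt2$ times its density under $\gamma_*$. Finally, $n\ge CL$ makes $L$ large enough that $\sqrt2(3e^{-L}+CL^{-3/2})\le1/L$. ∎

**Remark.** Let $0<\beta_0^2\le n\sigma^2$ and $0<t\le1$. The uniform density between $\beta_0$ and $(1+t)\beta_0$ is at most $19/t$ times the $\mathcal N(0,\beta_0^2)$ density. Part (b) therefore also holds for effects drawn from this narrow range, with bound $19/(tL)$.

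## Supplemental Section 5: Oblivious sample sketches

Take no covariates and known variance components. Scale the covariance to $V=(1-h^2)I+h^2K$. For an $s\times n$ matrix $S$ chosen independently of the data, $Sy\sim\mathcal N(\beta Sx,SVS^\top)$. Optimal tests based on $Sy$ have noncentrality $\beta^2\mathcal I(S)$, where

$$\mathcal I(S)=\max_{v\in\operatorname{rowspace}S}\,(2v^\top x-v^\top Vv).$$

The full data give $\mathcal I=x^\top V^{-1}x$.

**Theorem 3.** *Let $n\ge2$, $1\le s\le n$, $\eta=s/n$ and $\vartheta(\eta)=(1-h^2)\eta/(1-h^2\eta)$.*

*(a) If $S$ is standard Gaussian, then $\mathbb E\,\mathcal I(S)\ge\vartheta(\eta)\,\mathcal I$ for every standardized $Z$ and every $x$.*

*(b) If $m\ge n$, then for every distribution of $S$ there are a real standardized $Z$ and an $x$ such that $\mathbb E\,\mathcal I(S)\le\big(\vartheta(\eta)+(1+\lambda)/\sqrt n\big)\,\mathcal I$.*

*Proof.* (a) Let $A$ project onto the row space of $S$. Rotational invariance gives $\mathbb EA=\eta I$ and

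$$\mathbb E[AVA]=a_1V+a_2(\operatorname{tr}V)I$$

for every symmetric $V$. Substituting $I$ and $e_1e_1^\top$ gives

$$a_1+na_2=\eta,\qquad a_1+a_2=\mathbb EA_{11}^2=\frac{s(s+2)}{n(n+2)}.$$

Hence $0\le na_2=\eta(1-\eta)n^2/(n^2+n-2)\le\eta(1-\eta)$.

Put $w=V^{-1}x$. Since $\operatorname{tr}V\le n$ and $\|w\|^2\le\mathcal I/(1-h^2)$,

$$\mathbb E[w^\top Ax]=\eta\mathcal I,\qquad\mathbb E[w^\top AVAw]\le\Big(\eta+\frac{na_2h^2}{1-h^2}\Big)\mathcal I\le\frac{\eta(1-h^2\eta)}{1-h^2}\,\mathcal I .$$

Use $v=tAw$ in the definition of $\mathcal I(S)$, take expectations, and optimize over $t$.

(b) Draw $x$ uniformly from the sphere of radius $\sqrt n$, and put $K=I-xx^\top/n$. This is the GRM of an equal-norm tight frame of $m$ vectors in $x^\perp$, each of squared norm $n-1$.

We may enlarge the row space of $S$ to dimension $s$. The variable $t=\|Ax\|^2/n$ then has mean $\eta$ and variance at most $1/n$. The Sherman–Morrison formula gives $\mathcal I(S)/\mathcal I=\vartheta(t)$. Since $\vartheta$ is $(1+\lambda)$-Lipschitz on $[0,1]$, the bound holds on average over $x$. It therefore holds for some $x$. ∎

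## Supplemental Section 6: Adaptive sketches

**Lemma 5.** *Let $\Gamma$ be a standard Gaussian $p\times p$ matrix, with $p\ge C$. Let $Y$ be the distance from its first row to the span of the other rows. Let $\mathcal A$ be an event determined by a randomized algorithm making at most $p/2$ adaptive products with $\Gamma$ or $\Gamma^\top$. If $\Pr(\mathcal A)\ge1/2$, then*

$$\Pr(\mathcal A,\ Y\le\zeta)\ge c_0\zeta\qquad\text{for all }\zeta\in(0,1],$$

*where $c_0\in(0,1)$ is an absolute constant.*

*Proof.* Reveal the first row and the algorithm's random bits. We maintain the following invariant after $j$ queries. In known orthonormal bases, the other rows are known except for a $t\times(t+1)$ block, where $t=p-1-j$. This block is conditionally standard Gaussian. There is also a known vector $a$ with $Y\le|a^\top w|$, where $w$ is the unit null vector of the block. Initially, $a$ is the first row.

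Each query reduces to a left or right product with the block.

For a left product, rotate the rows so that the query reveals the first row. Rotate the columns so that this row is parallel to $e_1$, and reveal the first column too. Then $w=(0,w')$, where $w'$ is the unit null vector of the remaining block. Let $a'$ be the rotated $a$ with its first coordinate deleted, so that $\|a'\|\le\|a\|$.

For a right product, rotate the columns so that the query reveals the first column $g\in\mathbb R^t$. Rotate the rows so that this column becomes $\|g\|e_1$, and reveal the rest $g'\in\mathbb R^t$ of the first row. Now $w$ is proportional to $(-g'^\top w'/\|g\|,\,w')$, a vector of norm at least one. Write the rotated $a$ as $(a_1,\bar a)$ and take $a'=\bar a-a_1g'/\|g\|$. Conditionally on the past,

$$\mathbb E\|a'\|^2=\|\bar a\|^2+a_1^2\,\frac t{t-2}\le\frac t{t-2}\|a\|^2 .$$

In both cases the remaining block is conditionally standard Gaussian, so the invariant persists. After $\lfloor p/2\rfloor$ queries, $\mathbb E\|a\|^2\le Cp$. By Markov's inequality, $\mathcal A$ and $\|a\|^2\le4Cp$ both hold with probability at least $1/4$. Given the revealed information, $w$ is uniform, up to sign, on the unit sphere of a space of dimension at least $p/2$. Hence $|a^\top w|\le\zeta$ with conditional probability at least $c\zeta$. ∎

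**Theorem 4.** *Let $m\ge n$ and $\Delta\ge1$. Take no covariates, $x=\sqrt n\,e_1$, and known $\sigma=\lambda=1$. Consider a randomized test that sees $y$ and makes at most $q$ adaptive products with $Z$ or $Z^\top$. Suppose that, for every real standardized $Z$, it has level $1/20$ and has power at least $3/4$ whenever $\beta^2D(1)\ge\Delta$. Then*

$$q+1\ge c\,(n/\Delta)^{1/3}.$$

*Proof.* Set

$$A=4/c_0,\qquad\zeta^{-2}=400(A+2)\Delta,\qquad p=\lfloor(n\zeta^2/32)^{1/3}\rfloor,\qquad\theta=\zeta^2/p.$$

If $p$ is below a large constant, there is nothing to prove. Otherwise take $\Gamma$ and $Y$ as in Lemma 5.

Form $Z$ by repeating each column of $\Gamma$ exactly $\lfloor m/p\rfloor$ times, padding with zeros, and scaling so that $K=(\Gamma\Gamma^\top/\theta)\oplus0$. Its squared column norms are at most $2p\|\Gamma\|^2/\theta$. Thus $Z$ is standardized whenever $\|\Gamma\|\le4\sqrt p$. A product with $Z$ or $Z^\top$ costs one product with $\Gamma$ or $\Gamma^\top$.

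Let $w$ be the unit null vector of the last $p-1$ rows of $\Gamma$. Let $z$ be the coefficient vector from regressing the first row on those rows. The variable $Y$ is the absolute value of a standard normal, and it is independent of $z$ and $\Gamma(I-ww^\top)$. Also, $\|z\|^2$ is distributed as a ratio $\chi^2_{p-1}/\chi^2_2$ of independent variables. The event

$$\mathcal E=\{\|\Gamma(I-ww^\top)\|\le3\sqrt p,\ \ \|z\|^2\le Ap\}$$

is therefore independent of $Y$, and it fails with probability at most $e^{-p/2}+1/(2A)\le c_0/4$.

The variational formula

$$D(1)=\frac{n\theta}{\min\{\|\Gamma^\top v\|^2+\theta\|v\|^2:\ v_1=1\}}$$

gives

$$\frac{n\theta}{Y^2+\theta(1+\|z\|^2)}\le D(1)\le\frac{n\theta}{Y^2}.$$

Choose $\beta^2=1/(400n\theta)$, and consider two cases.

- If $Y\ge1/10$ and $\|\Gamma\|\le4\sqrt p$, then $\beta^2D(1)\le1/4$. The null and the alternative are within total variation distance $1/5$, so the test rejects with probability at most $1/4$.
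- If $Y\le\zeta$ and $\mathcal E$ holds, then $Z$ is standardized and $\beta^2D(1)\ge\Delta$. The test rejects with probability at least $3/4$.

One product suffices to simulate a phenotype with this effect. Run the test on a constant number of independent simulated phenotypes, and let $\mathcal A$ be the event that most runs accept. Choose the number of runs so that the majority is wrong with probability at most $c_0/4$ in each of the two cases.

The first case has probability at least $0.9$, so $\Pr(\mathcal A)\ge1/2$. The second case gives

$$\Pr(\mathcal A,\ Y\le\zeta)\le(c_0/4+c_0/4)\Pr(Y\le\zeta)\le c_0\zeta/2 .$$

By Lemma 5, the $O(q+1)$ products used must number more than $p/2$. ∎
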